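# Keeping a Pool of Idle Channels: The Energy-Delay Tradeoff of Opportunistic Spectrum Access over Many Slowly Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user (SU) is usually advised to sense the licensed channel that is most likely to be idle. This myopic rule is assumed in the energy-delay model of Habachi, Hayel and El-Azouzi, where the SU pays for sensing and for delay, and may sleep or use a dedicated channel. We optimize the channel choice in that model, for identical, positively correlated Markov channels and perfect sensing. With a constant penalty per slot of waiting and no deadline, the myopic rule with a sleeping threshold is exactly optimal for any number of channels. With a deadline, its average loss can exceed the optimum by an unbounded factor. For a fixed deadline and any nondecreasing penalty, we solve the problem up to a factor $1+o(1)$ when the channels are many and slowly varying, with an idle probability bounded away from one but possibly vanishing. The SU should keep a pool of idle channels, and search for another one while its packet delay is below a threshold that depends on the pool size. A scalar recursion gives the thresholds and the optimal loss. Finally, for a fixed idle probability and logarithmically many channels, wasting $\kappa$ times the minimum sensing energy allows a dedicated-channel usage of order $\varepsilon^{\min\{\lfloor\kappa\rfloor,D\}}$ and no less, as the channel mixing rate $\varepsilon$ tends to zero with deadline $D$.

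## I. Introduction

Licensed frequency bands are often left unused by their primary users (PUs). Cognitive radio lets a secondary user (SU) borrow such a band after sensing it idle. Sensing consumes energy, and a packet waits while the SU looks for a free band. An opportunistic spectrum access (OSA) policy must balance these two costs.

Habachi, Hayel and El-Azouzi [1] formulated this balance as a Partially Observable Markov Decision Process (POMDP), with a sensing cost, a delay penalty and an expensive dedicated channel. They derived a threshold policy for one licensed channel. For several channels they fixed the channel choice in advance, letting the SU sense the channel of highest belief, and studied the policy numerically for four channels. In this paper we ask when this myopic choice is right, and what should replace it when it is not.

The myopic choice has strong support. For identical channels, Zhao, Krishnamachari and Liu [2] proved that it maximizes throughput over two channels. Ahmad et al. [3] proved the same for any number of positively correlated channels; see [4] for later work. In [2] and [3] the SU senses in every slot and delay is not penalized. Chen, Tong and Zhao [5] obtained delay optimality for a policy based on myopic sensing, with delay measured by effective bandwidth. For non-identical channels and a throughput objective, Guha, Munagala and Shi [6] gave a constant-factor approximation. In [7], the age of information is minimized over one Markov channel and one slow reliable channel.

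Preparing channels before they are needed is not a new idea. Kim and Shin [8] manage a list of backup channels, and Wang and Wang [9] compare proactive and reactive handoff. To our knowledge, it has not been shown that such a scheme is optimal among all sensing policies, nor how large the list must then be. Our contributions concern identical, positively correlated channels with perfect sensing:

- For a constant delay penalty and no deadline, we show that the myopic choice is exactly optimal for every number of channels. This extends [3] to an SU that pays for sensing and may sleep.
- For a deadline and any nondecreasing penalty, we solve the POMDP asymptotically when the channels are many and slowly varying. This is our main result. The lower bound holds for every policy and every number of channels, and an explicit threshold policy attains it in the limit.
- In the same regime, we determine the factor lost by the best myopic policy. It can be arbitrarily large.
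- For a fixed idle probability and enough slowly varying channels, we determine the order of the smallest dedicated-channel usage under a budget on wasted sensing energy.

**Table I. Symbols**

| Symbol | Meaning |
|---|---|
| $N$, $D$ | number of channels, deadline |
| $\alpha,\beta$ | transition probabilities |
| $p$, $q=1-p$ | stationary idle and busy probabilities |
| $\varepsilon$, $r=\varepsilon/p$ | mixing rate, normalized mixing rate |
| $\lambda_n$, $l$ | belief of channel $n$, packet delay |
| $w(l),\varphi(l),P$ | losses for sleeping, failed sensing, dedicated access |
| $b$ | $\min\{\varphi(1),P\}$ |
| $J^*,J^{\rm my}$ | optimal loss, best myopic loss |
| $k$, $m_x$ | maximal pool size, delay thresholds |

Sections II and III give the model. Section IV treats the constant penalty, and Section V solves the problem for many channels. Section VI studies the tradeoff between energy and deadline misses. Section VII gives numerical illustrations and Section VIII concludes. All proofs are in the Appendix.

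## II. Cognitive radio network model

There are $N$ independent licensed channels, each idle or busy in each slot. An idle channel stays idle with probability $\alpha$, and a busy channel becomes idle with probability $\beta$, where $0<\beta<\alpha<1$. We set
$$\varepsilon=1-\alpha+\beta,\qquad p=\beta/\varepsilon,\qquad q=1-p,\qquad r=\varepsilon/p .$$
Equivalently, between two slots each channel is *redrawn* with probability $\varepsilon$, and a redrawn channel is idle with probability $p$. The channels start in their stationary law.

Note that $rq=(1-\alpha)/p$. This is the mean time needed to find an idle channel among unexplored ones, divided by the mean length of an idle period.

The SU always holds one packet and has no buffer. It senses at most one channel per slot, without error, and it also has access to a dedicated channel.

## III. Partially Observable Markov Decision Process Framework

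*1) State.* The state is $(\vec\lambda,l)$, where $\lambda_n$ is the conditional probability that channel $n$ is idle. The delay $l$ equals $1$ for a new packet and grows by one in each slot without a transmission.

*2) Action.* The SU may sleep (action 0) or sense a channel of its choice. If that channel is idle, it transmits. If it is busy, the SU either waits (action 1) or uses the dedicated channel (action 2). At the deadline $l=D$ only action 2 is allowed. A maximal delay is also assumed in [1]. We write $D=\infty$ when there is none.

*3) Observation and belief.* The belief of the sensed channel becomes $\alpha$ if it is idle and $\beta$ if it is busy. Any other belief $\lambda$ becomes $\tau(\lambda)=p+(1-\varepsilon)(\lambda-p)$. The *pool* is the set of channels whose last observation was idle. Beliefs exceed $p$ in the pool and are at most $p$ outside it.

*4) Policies.* A policy may be randomized and may use the whole history. It is *myopic* if, whenever it senses, it senses a channel of highest belief. Its other decisions are unrestricted. A myopic policy never has more than one channel in its pool.

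*5) Reward and costs.* As in the optimality equations of [1], a delivered packet earns $\Phi$ and sensing costs $c_s\ge0$. A transmission costs $P_p$ on a licensed channel and $P_{3G}$ on the dedicated one. A slot without transmission costs $f(l)$, with $f$ nondecreasing.

The *loss* $\ell_t$ of slot $t$ is $\Phi-c_s-P_p$ minus its reward:
$$\ell_t=\begin{cases}0&\text{licensed transmission,}\\ w(l)=\Phi-c_s-P_p+f(l)&\text{sleep,}\\ \varphi(l)=w(l)+c_s&\text{busy channel, wait,}\\ P=P_{3G}-P_p&\text{busy channel, dedicated access.}\end{cases}$$
We assume $w(1)>0$ and $P>0$, and put $b=\min\{\varphi(1),P\}$. Maximizing the average reward amounts to minimizing
$$J(\mu)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\mu\ell_t .$$
Let $J^*$ be the infimum over all policies $\mu$, and $J^{\rm my}$ the infimum over myopic ones.

## IV. Optimal threshold policy for a constant delay penalty

When $f$ is constant, each packet pays in proportion to its waiting time.

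**Theorem 1.** *Let $f$ be constant, $D=\infty$, and $N$ arbitrary. For every finite horizon and every initial belief in $[\beta,\alpha]^N$, some myopic policy minimizes the expected total loss. It senses if and only if the highest belief reaches a threshold, which depends on the other beliefs and on the remaining time. Moreover, $J^{\rm my}=J^*$.*

*Proof.* See Appendix A.

The proof in [3] uses the fact that the myopic value is affine in each belief, and sleeping destroys this property. We use convexity instead. Inequality (8) below plays the role of the coupling bound in [3, Lemma 3].

## V. Optimal threshold policy for many channels

From now on $2\le D<\infty$ and $p\le\bar p<1$. The letter $C$, and the symbol $O(\cdot)$ in this section, denote constants that depend only on the rewards and costs, $D$ and $\bar p$.

Sensing outside the pool is called a *probe*, and sensing inside it a *check*. Both deliver the packet if the channel is idle. A check almost always succeeds, whereas a probe may enlarge the pool.

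### A. The problem of one packet

Suppose that checks always succeed, and that each probe succeeds with probability $p$ and earns a subsidy $z\ge0$. The best average profit $\Gamma(z)$ and the relative values $u(l)$ solve, for $1\le l\le D$,
$$\Gamma(z)+u(l)=\max\{-w(l)+u(l+1),\ \ z+qF(l),\ \ 0\},\tag{1}$$
$$F(l)=\max\{-\varphi(l)+u(l+1),\ -P\},\qquad u(1)=0,\quad u(D+1)=-\infty .$$
The three entries in (1) correspond to sleeping, probing and checking. For an empty pool we delete the third entry and call the profit $\Gamma_0(z)$.

**Lemma 1.** *Both equations have a unique solution, with $-P\le u(l)\le0$. Moreover:*

1. *$\Gamma$ and $\Gamma_0$ are nondecreasing and 1-Lipschitz, and the slope of $\Gamma_0$ is at least $1/D$.*
2. *$\Gamma_0(0)\le-qb/D$, and $z-qP\le\Gamma_0(z)\le\Gamma(z)\le z$.*
3. *If $z\le qb$, then $\Gamma(z)=0$ and $u(l)=0$ for all $l\le D$ in (1). If $z>qb$, then $\Gamma(z)\ge(z-qb)/2$.*

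*Proof.* See Appendix B.

### B. The value of an idle channel

For $g\ge0$, set $z_x=g/(r(x+1))$ for all sufficiently large $x$, and continue downwards by
$$r\,x\,z_{x-1}=g+\Gamma(z_x),\qquad x\ge1.\tag{2}$$
This is consistent because $\Gamma$ vanishes near $0$. The resulting $z_0$ is continuous and increasing in $g$, and is zero at $g=0$. By Lemma 1 there is thus a unique $g>0$ with
$$g+\Gamma_0(z_0)=0.\tag{3}$$
From now on $g$ and $z_x$ denote this solution, which can be found by bisection. Reducing a birth-death control problem to one equation for its gain is a known technique; see for example [10].

The ratio $z_x/p$ is the value of adding a channel to a pool of size $x$. Equation (2) says that the profit from searching must pay for the channels that the PUs take back.

Put $\gamma_0=-g$ and $\gamma_x=\Gamma(z_x)$ for $x\ge1$. Let $u_x,F_x$ solve (1) at subsidy $z_x$, with the third entry deleted when $x=0$. Define
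$$k=\max\Big\{1,\Big\lceil\frac{g}{rqb}\Big\rceil-1\Big\},\qquad m_x=\#\{l<D:\ q\varphi(l)<z_x-q\gamma_x\}\quad(x\ge1).$$

**Lemma 2.**

1. *$xz_{x-1}$ is nonincreasing in $x\ge1$, and $qP>z_0>z_1>\cdots$.*
2. *For $x\ge1$, we have $z_x\le qb$ if and only if $x\ge k$. Also $k\le P/b$.*
3. *$C^{-1}\min\{1,r\}\le g\le rz_0\le C\min\{1,r\}$.*
4. *For $x\ge1$, the maximum in (1) is attained by probing and waiting if $l\le m_x$, and by checking otherwise. Moreover, $m_1\ge\dots\ge m_{k-1}\ge1$ and $m_k=0$.*

*Proof.* See Appendix B.

**The pool policy.** Let $x$ be the pool size and $l$ the delay.

- If $x\ge1$, probe when $l\le m_x$ and check otherwise.
- If $x=0$, sleep or probe according to the larger entry of (1).
- Probe the outside channel of highest belief. Check the pool channel that was sensed least recently.
- If the channel is busy and the pool is left with $x'$ channels, use the dedicated channel when $\varphi(l)-u_{x'}(l+1)>P$.

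The pool never exceeds $k$ channels. No belief needs to be computed, since the best outside channel is the one sensed least recently, with unexplored channels first.

For comparison, let $g_1>0$ be the unique solution of
$$g_1+\Gamma_0(g_1/r)=0.\tag{4}$$

**Theorem 2.** *Let $2\le D<\infty$ and $p\le\bar p<1$.*

*(a) For every $N$, we have $J^*\ge g/(1+C\varepsilon)$ and $J^{\rm my}\ge g_1/(1+C\varepsilon)$.*

*(b) If $N>k$, $\eta>0$ and $\varepsilon+\eta\le1/C$, the pool policy satisfies*
$$J\le\big(1+C(\varepsilon+\eta)\big)\,g+Ce^{-\eta^2Np/2}.$$
*Some myopic policy satisfies the same bound with $g_1$ in place of $g$.*

*(c) Fix the rewards, the costs and $D$. Along any sequence of systems with*
$$\varepsilon\to0,\qquad \frac{Np}{\ln(2+1/r)}\to\infty,\tag{5}$$
*we have $J^*/g\to1$, $J(\text{pool policy})/J^*\to1$ and $J^{\rm my}/g_1\to1$.*

*Proof.* See Appendices C and D.

Thus a POMDP with $N$ belief coordinates reduces to the scalar equation (3). The error is relative, so the result remains informative when the loss is small. The idle probability $p$ may tend to zero at any rate allowed by (5).

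We can now say when the myopic choice is right. Let
$$\bar\varphi=\min_{1\le L\le D}\frac{\sum_{l<L}q^{l-1}\varphi(l)+q^{L-1}P}{\sum_{l\le L}q^{l-1}}.\tag{6}$$
This is the mean loss per failed sensing when the SU searches with an empty pool.

**Corollary 1.** *We have $g\le g_1$. Equality holds if and only if $g_1\le2rqb$, or equivalently $k=1$. As $r\to0$, eventually $k\le2$, and*
$$g_1=rq\,\bar\varphi\,(1+O(r)),\qquad g=rq\,\min\{\bar\varphi,2b\}\,(1+O(r)).$$
*In particular, if $p$ is fixed, $\varepsilon\to0$ and $N/\ln(1/\varepsilon)\to\infty$, then*
$$\frac{J^{\rm my}}{J^*}\to\max\Big\{1,\frac{\bar\varphi}{2b}\Big\}.\tag{7}$$

*Proof.* See Appendix E.

This has a simple reading. Alternating between two idle channels doubles the number of failed sensings, but it isolates almost all of them, so that each costs $b$ instead of $\bar\varphi$. The limit (7) is unbounded, since $\bar\varphi\ge q^{D-1}P/D$ and $b\le\varphi(1)$.

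## VI. Tradeoff between energy and deadline misses

Theorem 2 keeps the prices fixed. We now ask how rarely the SU can use the dedicated channel under an energy budget.

Let $B$ be the long-run fraction of slots in which a busy channel is sensed, so that $c_sB$ is the wasted sensing energy. Let $\nu$ be the long-run fraction of slots in which the dedicated channel is used. Both are upper limits of expected time averages. If the dedicated channel is reserved for $l=D$, then $\nu$ is the rate at which the licensed spectrum misses the deadline.

**Theorem 3.** *Fix $p\in(0,1)$, $2\le D<\infty$ and $\kappa\ge1$, and put $d=\min\{\lfloor\kappa\rfloor,D\}$. Let $\varepsilon\to0$, with $N$ and the policy allowed to depend on $\varepsilon$.*

*(a) Every policy has $B\ge(1-o(1))\,rq$ and $\nu\ge(1-o(1))\,q^N/D$. If $B\le(\kappa+o(1))\,rq$, then $\nu=\Omega(\varepsilon^d)$. Every myopic policy has $\nu=\Omega(\varepsilon)$.*

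*(b) If $N\ge(d+\zeta)\ln(1/\varepsilon)/\ln(1/q)$ for some fixed $\zeta>0$, then a policy with a pool of at most $d$ channels achieves $B\le(d+o(1))\,rq$ and $\nu=O(\varepsilon^d)$.*

*Proof.* See Appendix F.

Each additional multiple of the minimum waste $rq$ buys one power of $\varepsilon$, up to the deadline. Fractions of a multiple do not change the order. The bound $\nu\ge(1-o(1))q^N/D$ shows that $d+\zeta$ cannot be replaced by $d-\zeta$ in the condition on $N$.

## VII. Numerical Illustrations

The values below are evaluations of the limit formulas, not simulations.

### A. Moderate dedicated price

The experiments of [1] use $\Phi=350$, $P_p=100$, $P_{3G}=800$ and a logarithmic penalty. Then $\varphi(1)=250$ and $P=700$. Taking $L=2$ in (6) shows that $\bar\varphi\le2b$ whenever $P\le3b$. For these prices, the myopic choice is therefore asymptotically optimal in the limit (7), whatever the weight of the penalty.

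### B. Scarce spectrum and expensive dedicated access

Take $D=4$, $\varphi\equiv1$ and $P=100$, and let $p\to0$ with $r$ fixed. On the relevant range, $\Gamma(z)=\frac34(z-1)^+$ and $\Gamma_0(z)=z-25.75$. Equations (2)–(4) give:

| $r$ | best myopic loss $g_1$ | optimal loss $g$ | pool size $k$ | $g_1/g$ |
|---|---|---|---|---|
| 1 | 12.88 | 10.79 | 10 | 1.19 |
| 0.25 | 5.150 | 1.689 | 6 | 3.05 |
| 0.1 | 2.341 | 0.414 | 4 | 5.65 |
| 0.01 | 0.255 | 0.0262 | 2 | 9.75 |

The pool is larger when idle channels take longer to replace. As $r\to0$, the ratio tends to $12.875$, in agreement with Corollary 1.

## VIII. Conclusion and perspectives

We have optimized the channel choice in the energy-delay model of [1] for identical, positively correlated channels. The myopic rule is exactly optimal for a constant penalty without a deadline. With a deadline and many slowly varying channels, an asymptotically optimal SU spends the first slots of a packet's delay on maintaining a pool of idle channels, whenever the myopic loss exceeds $2rqb$.

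Theorems 2 and 3 do not give an exactly optimal policy for a small fixed number of channels, and we have not optimized their constants. That case remains open here, as do non-identical channels and sensing errors.

## Appendix

### A. Proof of Theorem 1

The delay plays no role, and a failed sensing costs $b$ with the better of actions 1 and 2. Suppose first that $w\le b$, and use the reward $(w-\ell_t)/b$. Sleeping earns $0$, and sensing channel $n$ earns $\lambda_n-c$ on average, where $c=1-w/b\in[0,1)$. If $\alpha<c$, it is optimal always to sleep, so assume $\alpha\ge c$.

Let $V_T$ be the optimal reward over $T$ slots, with $V_0=0$. It is symmetric, and it is convex in each belief as a maximum of functions affine in that belief. We have $V_T=\max\{Q_0,\dots,Q_N\}$, where
$$Q_0=V_{T-1}(\tau\vec\lambda),\qquad Q_n=\lambda_n-c+\lambda_nV_{T-1}(\alpha,\tau\vec\lambda_{-n})+(1-\lambda_n)V_{T-1}(\beta,\tau\vec\lambda_{-n}).$$
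We prove by induction on $T$ that, with the other beliefs fixed, $v(s)=V_T(\tau(s),\cdot)$ satisfies
$$v(s)\ge s\,v(1)+(1-s)(v(0)-1),\qquad 0\le s\le1.\tag{8}$$
This is clear for $T=0$. Assume it for $T-1$. Convexity and (8) give, for $n\ge1$,
$$Q_0+\lambda_n-c\le Q_n\le Q_0+1-c.\tag{9}$$
Hence $Q_n\ge V_T-1$ for every $n\ge1$.

Next let $x=\lambda_m>y=\lambda_n$. Put $v_1(s)=V_{T-1}(\alpha,\tau(s),\cdot)$ and $v_0(s)=V_{T-1}(\beta,\tau(s),\cdot)$, with the remaining beliefs updated by $\tau$. Then
$$Q_m-Q_n=(x-y)+[xv_1(y)-yv_1(x)]+[(1-x)v_0(y)-(1-y)v_0(x)].$$
A convex $v$ satisfies $(1-y)v(x)\le(1-x)v(y)+(x-y)v(1)$. So the last bracket is at least $-(x-y)v_0(1)$. The same inequality and (8) give
$$xv_1(y)-yv_1(x)\ge\frac{x-y}{1-y}\big[v_1(y)-yv_1(1)\big]\ge(x-y)(v_1(0)-1).$$
By symmetry $v_1(0)=v_0(1)$. Therefore $Q_m\ge Q_n$, and a channel of highest belief is the best one to sense.

Together with (9), this gives $Q_n=V_T$ when $\lambda_n=\alpha$. Thus $s\mapsto Q_n(\tau(s),\cdot)$ is affine, lies below $v$, equals $v(1)$ at $1$, and is at least $v(0)-1$ at $0$. This proves (8) for $T$.

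The difference $Q_n-Q_0$ is concave in $\lambda_n$ and nonnegative at $\alpha$, which gives the threshold. If $w>b$, lower $w$ to $b$. Then $c=0$, and by (9) the optimal policy never sleeps. It is therefore also optimal for the original $w$.

Finally, let $L_T(\vec\lambda)$ be the least expected loss over $T$ slots, and $\vec p=(p,\dots,p)$. Clearly $J^*\ge\limsup L_T(\vec p)/T$. Restarting the optimal myopic policy every $T$ slots gives $J^{\rm my}\le\sup_{\vec\lambda}L_T(\vec\lambda)/T$. After $\lceil\sqrt T\rceil$ slots of sleep, the channel law is within total variation $N(1-\varepsilon)^{\sqrt T}$ of the stationary law. Hence $\sup_{\vec\lambda}L_T(\vec\lambda)\le L_T(\vec p)+o(T)$, and $J^{\rm my}=J^*$. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* A *plan* is a deterministic rule for handling one packet. There are finitely many plans. Let $R$, $K$ and $\Delta$ be the expected number of probes, loss and duration of a plan. Then $R\le\Delta$, $1\le\Delta\le D$ and $K\ge qbR$. A plan without a check has $R\ge1$.

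Solving (1) backwards with a trial gain $\gamma$ gives $u(1)=\max(zR-K-\gamma\Delta)$. So $u(1)=0$ exactly when
$$\gamma=\max\frac{zR-K}{\Delta}.\tag{10}$$
The maximum is over all plans for $\Gamma$, and over plans without a check for $\Gamma_0$.

This gives items 1 and 2, using the plan "probe once, then dedicated". That plan and the plan "probe once, then check" give $\Gamma(z)\ge(z-qb)/2$ for $z>qb$. Checking at once and $K\ge qbR$ give $\Gamma(z)=0$ for $z\le qb$.

Backward induction shows that $u$ is nonincreasing, so $u\le0$. The probing entry gives $u(l)\ge z-qP-\gamma\ge-P$. If $\Gamma(z)=0$, the checking entry gives $u(l)\ge0$. ∎

*Lemma 2.* If $z_x\ge z_{x+1}$, then (2) gives $xz_{x-1}\ge(x+1)z_x$, so $z_{x-1}>z_x$. Item 1 follows by backward induction and from $\Gamma_0(z_0)<0\le\Gamma_0(qP)$.

By (2), $z_x\ge g/(r(x+1))$. Backward induction gives equality when the right side is at most $qb$. Together with $g\le rz_0<rqP$, this proves item 2.

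For item 3, we have $rz_0\le rP$, and also $rz_0=g+\Gamma(z_1)\le2P$ because $g=-\Gamma_0(z_0)\le P$. For the lower bound, either $g\ge rqb$ or $z_0=g/r$. In the second case $g=-\Gamma_0(g/r)\ge qb/D-g/r$, so $g\ge\frac{qb}{D}\frac r{1+r}$.

For item 4, write $S_x(l)=z_x+qF_x(l)$ for the probing entry. The sleeping entry is negative, so $\gamma_x+u_x(l)=S_x(l)^+$ for $x\ge1$. We have $S_x(D)=z_x-qP<0$, and for $l<D$,
$$S_x(l)=\max\{z_x-q\gamma_x-q\varphi(l)+qS_x(l+1)^+,\ z_x-qP\}.$$
Since $\varphi$ is nondecreasing, backward induction shows that $S_x(l)>0$ exactly when $l\le m_x$. In that case the first term, which corresponds to waiting, attains the maximum.

The function $z-q\Gamma(z)$ is increasing, so $m_x$ is nonincreasing in $x$. Finally, $S_x(1)^+=\gamma_x$, which is positive for $1\le x<k$ and zero for $x=k$. ∎

### C. Proof of Theorem 2(a)

By (2) and Lemma 2, for all $x\ge0$,
$$g+\gamma_x=rxz_{x-1}\in[0,rP],\tag{11}$$
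where the middle term is $0$ for $x=0$. Define
$$H(x)=\frac1p\sum_{i<x}z_i,\qquad W(x,l)=H(x)+u_x(l).$$

We condition on the history of the SU and on all past redraw times, but not on the values drawn. At the start of slot $t$, each channel is then of one of three types:

- *secured*: last sensed idle and not redrawn since, hence idle;
- *blocked*: last sensed busy and not redrawn since, hence busy;
- *fresh*: its current value has never been observed, so it is idle with conditional probability $p$.

Let $X_t$ and $X_t^+$ be the numbers of secured channels before and after the action. They differ only if a fresh channel is found idle. Given everything up to the end of slot $t$, the variable $X_{t+1}$ is binomial with parameters $X_t^+$ and $1-\varepsilon$.

For every action,
$$\mathbb E\big[-\ell_t+H(X_t^+)-H(X_t)+u_{X_t}(l_{t+1})-u_{X_t}(l_t)\big]\le\mathbb E\gamma_{X_t}.\tag{12}$$
Indeed, sleeping, sensing a fresh channel and sensing a secured channel are covered by the three entries of (1). Sensing a blocked channel gives $-\varphi(l)+u(l+1)$ or $-P$, which are at most the first and the second entry respectively.

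Since $H$ is concave, each lost channel lowers it by at least $z_{X_t^+-1}/p$. By (11),
$$\mathbb E[H(X_{t+1})-H(X_t^+)]\le-g-\mathbb E\gamma_{X_t^+}.$$
Adding this to (12) gives
$$\mathbb E[-\ell_t+W(X_{t+1},l_{t+1})-W(X_t,l_t)]\le-g+\mathbb E[\gamma_{X_t}-\gamma_{X_t^+}]+\mathbb E[u_{X_{t+1}}(l_{t+1})-u_{X_t}(l_{t+1})].$$

Let $\phi_t$ be the probability that a fresh channel is sensed in slot $t$. Then $\mathbb E\ell_t\ge qb\,\phi_t$. By (11), the first error term is at most $rP\cdot p\phi_t\le C\varepsilon\,\mathbb E\ell_t$.

The second error term vanishes unless $l_{t+1}>1$. In that case $\ell_t\ge w(1)$ and $X_t^+=X_t$. Since $u_x\equiv0$ for $x\ge k$, it also vanishes unless $\min\{X_{t+1},k\}<\min\{X_t,k\}$, which has conditional probability at most $k\varepsilon$. So this term is also at most $C\varepsilon\,\mathbb E\ell_t$.

For a given system, $W$ is bounded. Summing over $t$ gives $(1+C\varepsilon)J\ge g$.

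For myopic policies, use the *myopic data*: replace $g$ by $g_1$, and take $z_x=g_1/(r(x+1))$, $k=1$, $m_1=0$, and $\gamma_x=0$, $u_x\equiv0$ for $x\ge1$. For $x=0$, use the empty-pool equation at $z_0$, so that $\gamma_0=-g_1$ by (4). Then $z_0<qP$ and (11) still hold. A myopic policy has $X_t^+\le1$. When $X_t=1$, it either sleeps or senses the secured channel, so (12) holds as well. The rest of the proof is unchanged. ∎

### D. Proof of Theorem 2(b) and (c)

Here we condition only on the history of the SU. Let $x_t\le k$ be the pool size, and $y_t\le p$ the highest belief outside the pool.

*Ages.* While the pool is nonempty, at most $D-1$ probes fail in a row, and at most $k-1$ succeed between two checks. So a check occurs in every $kD$ consecutive slots. The time $A_t$ since the checked channel was last sensed is thus at most $\bar A=k^2D$. The check fails with probability
$$\theta_t=q\big(1-(1-\varepsilon)^{A_t}\big)\le q\varepsilon A_t\le\varepsilon\bar A.\tag{13}$$

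*Outside beliefs.* For $0<\eta\le1$ and $0<y<1$,
$$\Pr\big(y_t\le(1-\eta)p\big)\le e^{k-\eta^2Np/2},\qquad\Pr(y_t\le y)\le\frac{(k+1)N^kq^{N-k}}{(1-y)^N}.\tag{14}$$
To see this, note that the number $M$ of idle channels is binomial $(N,p)$ under any policy. Hence $\mathbb Ee^{-\eta M}\le e^{-Np(\eta-\eta^2/2)}$. On the first event, Jensen's inequality shows that the conditional mean of $e^{-\eta M}$ is at least $e^{-k-\eta(1-\eta)Np}$. This gives the first bound.

Given the history, the channels are independent. So on the second event, $M\le k$ has conditional probability at least $(1-y)^N$. Since $\Pr(M\le k)\le(k+1)N^kq^{N-k}$, the second bound follows.

*Drift.* Let $\delta_t$ be the conditional mean of $-\ell_t+W(x_{t+1},l_{t+1})-W(x_t,l_t)$, and write $x=x_t$, $l=l_t$. The policy attains the maximum in (1). Therefore sleeping gives $\delta_t=\gamma_x$, and a probe gives
$$\delta_t=\gamma_x-(p-y_t)\big(z_x/p-F_x(l)\big)\ge\gamma_x-2P(1-y_t/p).$$
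For a check, (13) and $F_{x-1}\le0$ give
$$\delta_t=\gamma_x-\theta_t\big(z_{x-1}/p-F_{x-1}(l)\big)\ge\gamma_x-rA_tz_{x-1}+\varepsilon A_tS_{x-1}(l),$$
where $S_x(l)=z_x+qF_x(l)\ge-P$.

We claim that $S_{x-1}(l)\ge-C(g+\ell_{t-1})$, with $\ell_0=0$. There are four cases.

- If $l>1$, then $\ell_{t-1}\ge w(1)$.
- If $l=1$ and $x\ge2$, then $S_{x-1}(1)=\gamma_{x-1}>0$.
- If $l=x=1$ and $g<w(1)$, the sleeping entry is below $\gamma_0=-g$, so $S_0(1)=-g$.
- If $l=x=1$ and $g\ge w(1)$, then $S_0(1)\ge-Pg/w(1)$.

A probe loses at least $qb$ on average. By (14), the error term of the probes therefore has mean at most $C\eta\,\mathbb E\ell_t+Ce^{-\eta^2Np/2}$. Put $L_T=\sum_{t\le T}\mathbb E\ell_t$. Summing the drifts and using (11), we obtain
$$L_T\le gT+r\,\mathbb EZ_T+C(\varepsilon+\eta)L_T+C\varepsilon gT+CTe^{-\eta^2Np/2}+o(T),\tag{15}$$
where
$$Z_T=\sum_{\text{checks }t\le T}A_tz_{x_t-1}-\sum_{s\le T}x_sz_{x_s-1}.$$

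The channel checked at time $t$ is in the pool at the start of each slot $s$ with $t-A_t<s\le t$. Different checks give different pairs (channel, slot). Hence
$$\sum_{\text{checks }t\le T}\ \sum_{t-A_t<s\le t}z_{x_s-1}\le\sum_{s\le T}x_sz_{x_s-1}.$$
Replacing $z_{x_s-1}$ by $z_{x_t-1}$ on the left changes a term by at most $z_0$, and only if the pool size changes between $s$ and $t$. Each change of size affects at most $\bar A^2$ terms. The number of changes is at most $k$ plus twice the number of failed checks. By (13) and Lemma 2,
$$r\,\mathbb EZ_T\le rz_0\bar A^2(k+2\varepsilon\bar AT)\le C\varepsilon gT+o(T).$$
Substituting in (15) proves (b) for the pool policy. The pool policy built from the myopic data of Appendix C is myopic, and the same proof applies to it.

For (c), let $\eta\to0$ so slowly that $\eta^2Np/\ln(2+1/r)\to\infty$. The exponential term is then $o(\min\{1,r\})$. By Lemma 2 and Corollary 1, it is both $o(g)$ and $o(g_1)$. ∎

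### E. Proof of Corollary 1

If $g_1\le2rqb$, then (2) with trial value $g_1$ gives $z_0=g_1/r$. So $g=g_1$ and $k=1$. If $g_1>2rqb$, the same trial value gives $z_1>qb$, hence $z_0>g_1/r$. The left side of (3) is then positive, so $g<g_1$. Also, $k=1$ implies $z_0=g/r$ and thus $g=g_1$. This proves the first two statements.

By (10), the zero of $\Gamma_0$ is the minimum of $K/R$ over plans without a check. Deleting the sleeping slots of a plan preserves $R$ and does not increase $K$. So this zero is $q\bar\varphi$. The slope bound and (4) give
$$0\le q\bar\varphi-g_1/r\le Dg_1\le DrP,$$
which is the estimate for $g_1$.

If $k=1$, then $g=\min\{g_1,2rqb\}$. If $k\ge2$, then $2rqb<g<g_1$. In that case $g\le2rz_1$ and $(z_1-qb)/2\le\Gamma(z_1)\le rP$. Hence $g=2rqb(1+O(r))$, and $k=2$ for small $r$. Finally, (7) follows from Theorem 2(c). ∎

### F. Proof of Theorem 3

**(a)** We use the notation of Appendix C. We have
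$$\mathbb EX_t^+=\mathbb EX_t+p\phi_t,\qquad\mathbb EX_{t+1}=(1-\varepsilon)\mathbb EX_t^+ .$$
A busy channel is sensed with probability at least $q\phi_t$. Summing over $t$, the long-run average of $\mathbb EX_t^+$ is at most $B/(rq)$. By Markov's inequality, the long-run average of $\Pr(X_t^+\le j)$ is at least $1-B/((j+1)rq)$.

Call a window of $D$ consecutive slots *dry* if it contains no licensed transmission. A dry window contains a dedicated transmission. So $D\nu$ is at least the long-run average probability of a dry window.

If $X_t^+\le j$, all secured channels are redrawn with probability at least $\varepsilon^j$. The next window is then dry with probability at least $q^D$. Thus, for every integer $j\ge0$,
$$D\nu\ge q^D\varepsilon^j\Big(1-\frac{B}{(j+1)rq}\Big).\tag{16}$$
Taking $j=0$ and using $\nu\le B$ gives $B\ge(1-o(1))rq$.

Under the energy budget, $j=\lfloor\kappa\rfloor$ gives $\nu=\Omega(\varepsilon^{\lfloor\kappa\rfloor})$. Every belief is at most $\alpha=1-q\varepsilon$, so also $D\nu\ge(q\varepsilon)^D$. Together these give $\nu=\Omega(\varepsilon^d)$. A myopic policy always has $X_t^+\le1$, so the same argument gives $D\nu\ge q^D\varepsilon$.

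Finally, all channels are busy at the start of a window with probability $q^N$. Given this, each sensing in the window before the first success succeeds with probability at most $D\varepsilon$. Hence $D\nu\ge q^N(1-D^2\varepsilon)$.

**(b)** Use only $N=\lceil(d+\zeta)\ln(1/\varepsilon)/\ln(1/q)\rceil$ channels. Run a pool policy with $k=d$, $m_x=1$ for $1\le x<k$, and $m_k=0$. It always probes when the pool is empty, and it uses the dedicated channel only at $l=D$. The bounds (13) and (14) apply. Fix $y\in(0,p)$ so small that the second bound in (14), which we call $\xi$, is $o(\varepsilon^d)$.

*Deadline misses.* Let $\pi_i$ be the long-run fraction of slots with pool size $k-i$, and $\sigma_i$ the fraction of slots with a probe at that size. Moves from $k-i$ to $k-i+1$ and moves back are equal in number, up to one. So for $1\le i\le k$,
$$y(\sigma_i-\xi)\le\varepsilon\bar A\,\pi_{i-1}.$$
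A check at size $k-i<k$ follows either a failed probe at that size or a failed check at size $k-i+1$. Hence $\pi_i\le2\sigma_i+\varepsilon\bar A\pi_{i-1}$. By induction, $\pi_i=O(\varepsilon^i)$ for $0\le i\le k$.

Since $k\le D$, a packet that starts at pool size $k-i$ uses the dedicated channel only after $k-i$ failed checks. This has probability at most $(\varepsilon\bar A)^{k-i}$. Summing over $i$ gives $\nu=O(\varepsilon^k)$.

*Energy.* The ages $A_t$ of the checks up to time $T$ sum to at most $kT$. By (13), failed checks have rate at most $kq\varepsilon$. Successful probes have the same rate.

Fix $\eta\in(0,p/2)$ and call slot $t$ *poor* if $y_t<p-\eta$. Failed probes in the other slots have rate at most $kq\varepsilon(q+\eta)/(p-\eta)$. We show that probes in poor slots have rate $o(\varepsilon)$. Their rate is at most $\xi$ plus $1/y$ times the rate of successful probes in poor slots.

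Cut time into blocks of $L=\lfloor\eta/(2\varepsilon)\rfloor$ slots. We have $y_{t+1}\le\tau(y_t)\le y_t+\varepsilon$. So a block that contains a poor slot ends with $y_t\le p-\eta/2$. By (14), this has probability $o(1)$, uniformly over blocks.

From the first poor slot of a block to its end, the number of successful probes is at most $k$ plus the number of failed checks. Its conditional mean is at most $k+\varepsilon\bar AL=O(1)$. Successful probes in poor slots thus have rate $o(1)/L=o(\varepsilon)$, as claimed.

Letting $\varepsilon\to0$ and then $\eta\to0$ gives
$$B\le(1+o(1))\,kq\varepsilon\,(1+q/p)=(d+o(1))\,rq.\qquad∎$$
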